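\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\MMSE}{\operatorname{MMSE}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Proj}{\operatorname{Proj}}

\title{Exact Dynamics and Optimality of Joint Tensor Power Iteration \\ up to the Generic Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the decomposition of a random symmetric tensor of order $p\ge3$ in dimension $d$, given one noisy sample of each component. The rank $k$ is any constant multiple of the generic rank, which is asymptotically $d^2/6$ for third order tensors. We analyze a power iteration that updates all the components jointly, and prove that its error follows an explicit scalar recursion. This gives a sharp threshold on the signal-to-noise ratio of the samples. For a third order tensor, samples whose noise is $2.5$ times as long as the signal suffice for arbitrarily accurate recovery at every fixed fraction of the generic rank. The previous guarantee for sample initialization required $k=o(d^{1.5})$.

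We also prove that the iteration is optimal when the tensor is observed in Gaussian noise. For $p=3$ and squared signal-to-noise ratio at least $1/5$, it attains the Bayes error at every rank and every noise level. For every order and every signal-to-noise ratio, outside finitely many critical noise levels, no polynomial estimator of bounded degree does better. The dynamics follow from a rank inequality over $\mathbb F_2$. The lower bound for polynomials follows by analytic continuation from the regime where the iteration is Bayes optimal.
\end{abstract}

\section{Introduction}

A CANDECOMP/PARAFAC (CP) decomposition expresses a symmetric tensor of order $p$ through $k$ rank-one components. We use the normalization
\begin{equation}\label{eq:T}
T=\frac1{\sqrt k}\sum_{j\in[k]}x_j^{\otimes p},\qquad x_j\in\R^d .
\end{equation}
The components have $kd$ parameters and the tensor has about $d^p/p!$ distinct entries. These numbers meet at the {\em generic rank} $k\sim d^{p-1}/p!$ \citep{AH95}. Below it, for $p\geq3$ and large $d$, generic components are determined by the tensor \citep{COV17}. Thus a third order tensor can identify about $d^2/6$ components.

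Algorithms stop far short of this. Given only a random third order tensor, polynomial time methods reach rank $d^{1.5}$ up to logarithmic factors \citep{MSS16,DDLST22}, and low degree polynomials fail at polynomially larger rank \citep{Wein23}.

In latent variable models there is a second source of information. The tensor is a moment of the data, and each data point is a noisy copy of one component. \citet{AGJ17} use the data points to initialize the power iteration
\begin{equation}\label{eq:power}
x\leftarrow \frac{T(I,x,x)}{\|T(I,x,x)\|},
\end{equation}
and then refine the resulting vectors jointly. They prove recovery when $k=o(d^{1.5})$ and the signal-to-noise ratio (SNR) of the samples is at least $d^{\epsilon}\sqrt k/d$. They ask for an analysis of higher orders and of other iterative updates.

Their result raises a basic question. How much can an efficient algorithm extract from the tensor and the samples together, and does a power iteration extract all of it? We answer this at ranks proportional to the generic rank, with exact constants, taking polynomials of bounded degree as the benchmark for efficient algorithms.

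\subsection{Summary of results}\label{sec:summary}

Fix $p\ge3$, and let $X=[x_1\cdots x_k]\in\R^{d\times k}$ have i.i.d.\ entries of unit variance. We observe
\begin{equation}\label{eq:model}
Y=T+\sigma W,\qquad Z=\sqrt h\,X+\Xi .
\end{equation}
Here $W$ is a symmetric tensor with one standard Gaussian variable for each multiset of $p$ indices, $\Xi$ is a standard Gaussian matrix, and all these variables are independent of each other and of $X$. The columns of $Z$ are the samples, and their SNR is $\sqrt h$. The parameters $\sigma\ge0$ and $h>0$ are fixed, while $d\to\infty$ with
\begin{equation}\label{eq:beta}
kd\Big/\binom dp\ \longrightarrow\ \beta\in(0,\infty).
\end{equation}
The generic rank is $\beta=1$. For $p=3$ we have $k\sim\beta d^2/6$.

Our algorithm (Algorithm~\ref{alg}) applies the power update to each component after subtracting the current estimates of all the others. An iteration costs $O(kd^p)$ operations, as does one round of~\eqref{eq:power} on $k$ vectors when $p=3$. Its behavior is described by the recursion
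\begin{equation}\label{eq:SE}
m_0=0,\qquad
\frac{m_{t+1}}{1-m_{t+1}}=h+\frac p\beta\cdot\frac{m_t^{p-1}}{\Delta_t},
\qquad \Delta_t:=\sigma^2+1-m_t^p .
\end{equation}

\begin{theorem}[Dynamics of joint power iteration]\label{thm:dynamics}
Suppose the entries of $X$ have a fixed symmetric distribution with unit variance and finite moments. Let $U^t\in\R^{d\times k}$ be the output of Algorithm~\ref{alg} after $t$ iterations. For every fixed $t$, all joint moments of $(X_{11},U^t_{11})$ converge to those of
\[
\Bigl(X_{11},\ m_tX_{11}+\sqrt{m_t(1-m_t)}\,G\Bigr),
\]
where $G$ is an independent standard Gaussian. In particular,
\[
\lim_{d\to\infty}\frac1{kd}\,\E\|U^t-X\|_F^2=1-m_t .
\]
\end{theorem}

The sequence $m_t$ increases to a limit $m_*$. In Section~\ref{sec:guarantees} we prove three results about this limit for Gaussian components.

\begin{itemize}
\item {\em Recovery up to the generic rank} (Theorem~\ref{thm:threshold}). For $\sigma=0$ and $\beta<1$, we have $m_*=1$ exactly when $h$ exceeds an explicit threshold $h_c(\beta)$. For $p=3$, this threshold is below $2/\sqrt3-1\approx0.155$ for every $\beta<1$.
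\item {\em Optimality among all estimators} (Theorem~\ref{thm:bayes}). For $p=3$ and $h\ge1/5$, the limiting Bayes error equals $1-m_*$ for every $\beta$ and every $\sigma>0$. The same holds for general $p$ when $h\ge p-2$.
\item {\em Optimality among polynomials} (Theorem~\ref{thm:lowdeg}). For all $p,\beta,h$ and all but finitely many $\sigma>0$, no polynomial of bounded degree has limiting error below $1-m_*$. In the limit of small noise, $h_c(\beta)$ is therefore the threshold for this entire class of algorithms.
\end{itemize}

The analysis of \citet{AGJ17} conditions on the products of $X$ with the past iterates and uses the randomness that remains. That is not possible here, since one joint step involves $k\gg d$ vectors, and their products with $X$ determine $X$. We compare the algorithm instead with the same computation on a tree of independent variables. The true dependency graph has many short cycles, and we must show that their total contribution vanishes. We attach two matrices over $\mathbb F_2$ to each term of the moment expansion and observe that their product is zero. The resulting rank inequality shows that only trees contribute when $p\ge3$.

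For the lower bound, we avoid computing with general polynomials. At a fixed degree, the projection onto the polynomials of the data is a rational function of $\sigma$. When $\sigma$ is large, the iteration is Bayes optimal, so its error is asymptotically orthogonal to all these polynomials. We express this orthogonality as an analytic identity. It then extends to smaller $\sigma$, whether or not the iteration remains Bayes optimal there.

\subsection{Related work}

\paragraph{Overcomplete tensor decomposition:}
The closest work is \citet{AGJ17}, from which we take the problem and the use of samples. Without samples, random third order tensors are decomposed by sum-of-squares and spectral methods \citep{GM15,MSS16,HSSS16,DDLST22}. A recent preprint reaches rank $d^{1.5}\sqrt\ell$ in time $d^{\tilde O(\ell)}$, up to logarithmic factors in the rank \citep{Beyond26}. \citet{WZ23} show that randomly initialized power iteration needs polynomially many steps on overcomplete tensors of even order. \citet{Wein23} locates the exponent $d^{p/2}$ of the low degree threshold, and suggests side information as a variant. To our knowledge, no earlier published analysis of an efficient algorithm reaches the generic rank or gives its exact error at this scale.

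\paragraph{Message passing:}
State evolution for tensors is known at bounded rank; see \citet{MR14}, who also consider side information, \citet{LMLKZ17}, \citet{KG18} and \citet{Multi26}. Algorithm~\ref{alg} is a form of relaxed belief propagation, and we do not claim its design as new. Such updates, and recursions like~\eqref{eq:SE}, were derived heuristically for matrix factorization by \citet{PSC14} and \citet{KKMSZ16}. \citet{CNYOY25} derive them, again heuristically, for sparsely sampled tensors with $1\ll k\ll d$. For matrices of rank proportional to the dimension, the independence assumptions behind these derivations are understood to fail \citep{MKMZ22}. Theorem~\ref{thm:dynamics} shows that the recursion is exact for fully observed tensors of order at least three, even at rank of order $d^{p-1}$.

\paragraph{Proof techniques:}
The expansion of non-backtracking iterations over trees is due to \citet{BLM15}. Our counting lemma plays the role of the degree bound in the theory of random tensors \citep{Gurau14}. The proof of Bayes optimality follows the area argument of \citet{MT06} and \citet{DM14}. The low degree estimation error was introduced by \citet{SW22}, and \citet{MW25} prove that message passing is optimal among polynomials of bounded degree for rank-one matrices. Theorem~\ref{thm:lowdeg} is the analogue of their result. They show directly that polynomials indexed by graphs other than trees do not help, whereas we use analytic continuation.

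\subsection{Notation and tensor preliminaries}

We write $[k]=\{1,\dots,k\}$. The letters $a,b\in[d]$ denote {\em coordinates}, and $i,j\in[k]$ denote {\em components}. An {\em entry} is a set $e\subset[d]$ of $p$ distinct coordinates, so that
\[
T_e=\frac1{\sqrt k}\sum_{j\in[k]}\prod_{a\in e}X_{aj}.
\]
There are $N:=\binom dp$ entries. Each coordinate lies in $\binom{d-1}{p-1}=(p/\beta+o(1))k$ of them. The algorithm ignores the elements of $Y$ with a repeated index, but the estimators in our lower bounds may use them. Implicit constants may depend on $p,\beta,\sigma,h$, the law of $X_{11}$, and any fixed degree or number of iterations.

\section{Learning multiview mixture model from moments and samples}

\subsection{Multiview mixture model}

In this model a hidden label $j$ is uniform on $[k]$. Given the label, we see $p$ independent views, each equal to $x_j/\sqrt d$ plus centered noise. The expected outer product of the views is a known multiple of $T$. If the noise is $\mathcal N(0,I/(hd))$, its length is about $1/\sqrt h$ times the length of the mean, and a rescaled view with label $j$ is the $j$-th column of $Z$.

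Thus~\eqref{eq:model} with $p=3$ and $\sigma=0$ is the setting of Theorem~3 of \citet{AGJ17}, with Gaussian sample noise: the exact moment tensor is given, along with one sample of each component. No labels are needed, because we number the components by their samples. For $\sigma>0$, the tensor carries Gaussian noise whose variance per entry is $\sigma^2$ times that of the signal.

\subsection{Tensor decomposition algorithm}

Algorithm~\ref{alg} differs from~\eqref{eq:power} in three ways. Component $j$ is updated with a residual tensor, from which the other components have been subtracted. The sample is added back in every step. Finally, the estimate $u_{aj\to e}$ of $X_{aj}$ that is used at entry $e$ leaves out the summand coming from $e$. This last device takes the place of the Onsager correction in approximate message passing.

\begin{algorithm}[ht]
\caption{Joint tensor power iteration}\label{alg}
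\begin{algorithmic}[1]
\REQUIRE Tensor $Y$, samples $Z$, and the numbers $m_t,\Delta_t$ from~\eqref{eq:SE}.
\STATE Set $u^0_{aj\to e}=0$ for all entries $e$, all $a\in e$ and all $j\in[k]$.
\FOR{$t=0,1,2,\dots$}
\STATE Compute the residuals
\begin{equation}\label{eq:res}
R^t_{e\to j}=Y_e-\frac1{\sqrt k}\sum_{i\ne j}\prod_{b\in e}u^t_{bi\to e}.
\end{equation}
\STATE Perform the power updates
\begin{equation}\label{eq:update}
u^{t+1}_{aj\to e}=(1-m_{t+1})\Biggl[\sqrt h\,Z_{aj}+\frac1{\Delta_t\sqrt k}\sum_{f\ni a,\ f\ne e}R^t_{f\to j}\prod_{b\in f\setminus a}u^t_{bj\to f}\Biggr].
\end{equation}
\STATE Output $U^{t+1}_{aj}$, given by~\eqref{eq:update} with the sum taken over all entries $f\ni a$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each sum with one excluded index is obtained from the full sum by a subtraction. This gives the cost $O(kd^p)$ per iteration. The output $U^t$ is a polynomial in $(Y,Z)$ of degree at most $(2p-1)^t$.

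\subsection{Learning guarantees}\label{sec:guarantees}

\paragraph{Conditions for Theorems~\ref{thm:threshold}--\ref{thm:lowdeg}:}
\begin{itemize}
\item The order is $p\ge3$, and the rank satisfies~\eqref{eq:beta}.
\item The entries of $X$ are independent standard Gaussians.
\item The observations follow~\eqref{eq:model} with $h>0$.
\end{itemize}

The right side of~\eqref{eq:SE} increases with $m_t$. Hence $m_t$ increases to the smallest solution $m_*\in(0,1)$ of
\begin{equation}\label{eq:FP}
\frac m{1-m}=h+\frac p\beta\cdot\frac{m^{p-1}}{\sigma^2+1-m^p},
\end{equation}
or to $m_*=1$ if there is no solution. A solution always exists when $\sigma>0$. Each $m_t$ is continuous and nonincreasing in $\sigma$. Therefore $m_*=m_*(\sigma)$ is nonincreasing, and $m_*(\sigma)\to m_*(0)$ as $\sigma\downarrow0$.

\begin{theorem}[Sharp recovery threshold given the exact tensor]\label{thm:threshold}
Let $\sigma=0$ and $\beta<1$, and put
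\[
h_c(\beta):=\max_{0\le m<1}\left\{\frac m{1-m}-\frac p\beta\cdot\frac{m^{p-1}}{1-m^p}\right\}.
\]
If $h>h_c(\beta)$, then $t=O(\log(1/\epsilon))$ iterations give $\lim_d\E\|U^t-X\|_F^2/(kd)\le\epsilon$. If $h\le h_c(\beta)$, this limit is at least $1-m_*>0$ for every $t$. For $p=3$,
\[
h_c(\beta)<\frac2{\sqrt3}-1\quad\text{for all }\beta<1,
\qquad\text{and}\qquad h_c(\beta)\sim\frac\beta{12}\quad\text{as }\beta\to0 .
\]
\end{theorem}

For example, $h=0.16$ works at every $\beta<1$ when $p=3$. The noise in such a sample is $2.5$ times as long as the signal. For small $\beta$ the critical SNR is about $\sqrt{k/2}/d$, which is the scale $\sqrt k/d$ found by \citet{AGJ17} at lower rank.

Next, let $\MMSE:=\E\|X-\E[X\mid Y,Z]\|_F^2/(kd)$ be the smallest error of any estimator, efficient or not.

\begin{theorem}[Optimality among all estimators]\label{thm:bayes}
Let $\sigma>0$. Suppose that~\eqref{eq:FP} has a unique solution at $(\sigma',h)$ for every $\sigma'\ge\sigma$, and at $(\sigma,h')$ for every $h'\ge h$. Then
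\[
\lim_{d\to\infty}\MMSE=1-m_* .
\]
The hypothesis holds in each of the following cases:
\begin{enumerate}
\item[(i)] $p=3$ and $h\ge1/5$;
\item[(ii)] $h\ge p-2$;
\item[(iii)] $\sigma$ exceeds a constant that depends only on $p$ and $\beta$.
\end{enumerate}
\end{theorem}

For weaker samples, equation~\eqref{eq:FP} can have several solutions, and the iteration stops at the smallest. Our last theorem shows that all polynomials of bounded degree stop there too. Define
\[
\MMSE_{\le D}:=\inf_F\frac1{kd}\,\E\|F(Y,Z)-X\|_F^2,
\]
where the entries of $F$ are polynomials of degree at most $D$. Their coefficients are arbitrary and may depend on $d$.

\begin{theorem}[Optimality among polynomials]\label{thm:lowdeg}
For every $\sigma>0$ and every fixed $D$,
\[
\liminf_{d\to\infty}\MMSE_{\le D}\ \ge\ 1-\lim_{\sigma'\uparrow\sigma}m_*(\sigma').
\]
For fixed $p,\beta,h$, the function $m_*$ is continuous at all but finitely many $\sigma>0$. At every point of continuity,
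\[
\lim_{D\to\infty}\liminf_{d\to\infty}\MMSE_{\le D}
=\lim_{D\to\infty}\limsup_{d\to\infty}\MMSE_{\le D}=1-m_*(\sigma).
\]
\end{theorem}

Consider $\beta<1$. If $h>h_c(\beta)$, the error $1-m_*(\sigma)$ tends to zero with $\sigma$. If $h\le h_c(\beta)$, every polynomial of bounded degree has limiting error at least $1-m_*(0)>0$, however small the noise level $\sigma>0$ is.

\section{Proof Outline}

This section states the lemmas and explains how they fit together. All remaining proofs are in the Appendix.

\subsection{Proof outline of Theorem~\ref{thm:dynamics}}

\subsubsection{The dependency graph}

Let $\Gc$ be the graph with three kinds of vertices: the {\em cells} $(a,j)$, the entries $e$, and the {\em terms} $(e,j)$. The term $(e,j)$ is adjacent to the entry $e$ and to the $p$ cells $(a,j)$ with $a\in e$. There are no other edges. A cell carries the variables $(X_{aj},\Xi_{aj})$, and an entry carries $W_e$.

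For a multiset $\mu$ of terms, let $|\mu|$ be its size with multiplicity. Let $\Gc[\mu]$ be the subgraph formed by these terms and their neighbors. Call $\mu$ {\em even} if every cell and every entry is adjacent to an even number of its members. Define
\[
w(\mu):=\#\{\text{coordinates occurring in }\mu\}+(p-1)\cdot\#\{\text{components occurring in }\mu\}.
\]
Since $k=\Theta(d^{p-1})$, there are $O(d^{w(\mu)})$ ways to relabel $\mu$. The following lemma is the core of the analysis.

\begin{lemma}[Counting lemma]\label{lem:count}
Let $p\ge3$. If $\mu$ is nonempty and even, and $\Gc[\mu]$ is connected, then
\[
w(\mu)\le p+(p-1)\frac{|\mu|}2 .
\]
If equality holds, then $\Gc[\mu]$ is a tree.
\end{lemma}

\subsubsection{Comparison with a tree}

Choose a root $o$ in $\Gc$, either a cell or an entry. Let $\Tb$ be the tree of non-backtracking walks from $o$, and let $\pi:\Tb\to\Gc$ send a walk to its endpoint. The map $\pi$ is a bijection from the neighbors of a vertex to the neighbors of its image. So $\Tb$ also consists of cells, entries and terms, and we name its vertices locally by their images.

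Place independent copies of $(X_{11},\Xi_{11})$ on the cells of $\Tb$, and independent standard Gaussians on its entries. Equations~\eqref{eq:model}, \eqref{eq:res} and~\eqref{eq:update} then define messages directed toward the root. For a polynomial $Q$ in the variables of $\Tb$, let $Q^\pi$ be obtained by replacing the variables at each vertex $x$ with the true variables at $\pi(x)$. This substitution turns the messages on $\Tb$ into the messages of Algorithm~\ref{alg}.

Every factor $k^{-1/2}$ in these equations belongs to a term. In $T_e$ and in~\eqref{eq:res}, the summand $i$ belongs to $(e,i)$. In~\eqref{eq:update}, the summand $f$ belongs to $(f,j)$. To keep track of this, write the factor belonging to a term $y$ of $\Tb$ as a symbol $\theta_y$, which is set to $k^{-1/2}$ when we evaluate.

A monomial now has the form $c\,\theta^\mu M$, where $\mu$ is a multiset of terms of $\Tb$ and $M$ is a product of random variables. Its {\em parity} at a cell or entry $x$ is the degree of $M$ in the variables at $x$, plus the number of members of $\mu$ adjacent to $x$, modulo two. We define $\Tb[\mu]$ in the same way as $\Gc[\mu]$.

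\begin{definition}\label{def:local}
A polynomial $Q=\sum c\,\theta^\mu M$, given for each $d$, is {\em local at $x$} if $|c|$, $|\mu|$ and $\deg M$ are bounded uniformly in $d$, and, for each monomial, the graph $\Tb[\mu]\cup\{x\}$ is connected and carries all the variables of $M$. Such a polynomial is {\em odd at $x$} if each monomial has odd parity at $x$ and even parity elsewhere. A polynomial is {\em admissible} if it is local at the root and all its parities are even.
\end{definition}

\begin{lemma}[Transfer to the tree]\label{lem:transfer}
\leavevmode
\begin{enumerate}
\item[(a)] For fixed $t$, each message $u^t$, and the output $U^t$ at a root cell, is odd at its cell. A product of an even number of polynomials that are odd at the root is admissible.
\item[(b)] If $Q=\sum c\,\theta^\mu M$ is admissible, then
\[
\sum|c|\,k^{-|\mu|/2}\bigl(|\E M|+|\E M^\pi|\bigr)=O(1).
\]
The monomials for which $\pi$ is not injective on $\Tb[\mu]$ contribute $O(1/d)$ to this sum. In particular, $\E Q^\pi=\E Q+O(1/d)$.
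\end{enumerate}
\end{lemma}

\subsubsection{Analysis of the updates on the tree}

The residual $R^t_{f\to j}$ contains the signal $k^{-1/2}\prod_{b\in f}X_{bj}$. On the tree, the contribution of this signal to~\eqref{eq:update} obeys a law of large numbers. Replacing it by its limit gives the {\em simplified updates} $\tilde u^0=0$ and
\begin{align}
\tilde R^t_{f\to j}&=\sigma W_f+\frac1{\sqrt k}\sum_{i\ne j}\Bigl(\prod_{b\in f}X_{bi}-\prod_{b\in f}\tilde u^t_{bi\to f}\Bigr),\label{eq:sres}\\
\tilde u^{t+1}_{aj\to e}&=m_{t+1}X_{aj}+(1-m_{t+1})\Biggl[\sqrt h\,\Xi_{aj}+\frac1{\Delta_t\sqrt k}\sum_{f\ni a,\ f\ne e}\tilde R^t_{f\to j}\prod_{b\in f\setminus a}\tilde u^t_{bj\to f}\Biggr].\label{eq:supdate}
\end{align}
At a root cell we sum over all $f\ni a$ and call the result $\tilde U^{t+1}$. These quantities are used only in the analysis. Lemma~\ref{lem:transfer}(a) holds for them too.

\begin{lemma}[Dynamics on the tree]\label{lem:tree}
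Fix $t$ and a cell of $\Tb$. Let $X_\circ$ be its signal variable, and let $u^t,\tilde u^t$ be its two messages, or its two outputs if it is the root. These are centered, and $\E(u^t-\tilde u^t)^2\to0$. The joint moments of $(X_\circ,u^t)$, and those of $(X_\circ,\tilde u^t)$, converge to the joint moments of $(X_\circ,\,m_tX_\circ+\sqrt{m_t(1-m_t)}\,G)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}]
Root the tree at the cell $(1,1)$. A monomial of even total degree in $(X_{11},U^t_{11})$ is admissible, so Lemmas~\ref{lem:transfer} and~\ref{lem:tree} give its limiting expectation.

For odd degree, change the sign of the first rows of $X$ and $\Xi$, and of $W_e$ for every $e\ni1$. This preserves their joint law. By induction it changes the sign of the messages from the cells $(1,j)$ and preserves the messages from other cells. Hence the odd moments vanish, as they do in the claimed limit.

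Finally, all cells have the same error by symmetry, and $(1-m_t)^2+m_t(1-m_t)=1-m_t$.
\end{proof}

\subsection{Proof outline of Theorems~\ref{thm:bayes} and~\ref{thm:lowdeg}}

\paragraph{All estimators:}
The derivatives of the mutual information in $h$ and in $\sigma^{-2}$ are given by the Bayes errors for $X$ and for $T$. The algorithm bounds both errors from above. Integrating from $\sigma=\infty$ gives an upper bound on the mutual information, and integrating from $h=\infty$ gives a lower bound. If the solution of~\eqref{eq:FP} is unique along both paths, the two bounds agree. This forces the algorithm to be optimal.

\paragraph{Polynomials:}
Let $\Proj_{\le L}$ be the orthogonal projection in $L^2$ onto the polynomials of degree at most $L$ in the independent variables $(X,\Xi,W)$. Call a polynomial {\em invariant} if it is unchanged by permutations of the coordinates $2,\dots,d$ and of the components $2,\dots,k$. The next lemma says that the low degree part of the final estimate depends analytically on $(m_*,\sigma)$.

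\begin{lemma}[Low degree part of the output]\label{lem:lowpart}
Fix $p,\beta,h$ and $L\geq1$, and let $X$ be Gaussian. There are finitely many real analytic functions $c_\alpha(m,\sigma)$ on $(0,1)\times(0,\infty)$, not depending on $d$, and invariant polynomials $P_\alpha$ in $(X,\Xi,W)$, not depending on $\sigma$, with the following properties. Each $P_\alpha$ has degree at most $L$ and $\E P_\alpha^2=O(1)$. For every $\sigma>0$,
\[
\lim_{t\to\infty}\limsup_{d\to\infty}\Bigl\|\Proj_{\le L}U^t_{11}-\sum_\alpha c_\alpha(m_*(\sigma),\sigma)\,P_\alpha\Bigr\|_{L^2}=0 .
\]
\end{lemma}

The function $m_*(\sigma)$ can jump, so we cannot continue analytically in $\sigma$. We solve~\eqref{eq:FP} for $\sigma$ and continue in $m$ instead. The resulting curve passes through the unstable solutions of~\eqref{eq:FP} and joins the two sides of each jump. Appendix~\ref{app:lowdeg} gives the argument.

\section{Conclusion}

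We found the exact dynamics of a joint power iteration at ranks proportional to the generic rank, for every order $p\ge3$. With one noisy sample per component, it recovers the components above a sharp SNR threshold. It matches the best polynomials of bounded degree outside finitely many noise levels, and it matches the Bayes estimator once the SNR exceeds an explicit constant.

The number of iterations and the degree are fixed as $d$ grows, and both optimality theorems need $\sigma>0$. Extending Theorem~\ref{thm:lowdeg} to growing degree would give stronger evidence of hardness below $h_c(\beta)$. It also remains to treat the non-Gaussian noise of an empirical moment tensor.

\appendix
\section*{Appendix}

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|}
\hline
Variable & Description & Definition\\ \hline\hline
$\beta,\ \sigma,\ h$ & relative rank, tensor noise, squared SNR & \eqref{eq:model}, \eqref{eq:beta}\\
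$m_t,\ \Delta_t$ & limiting overlap and residual variance & \eqref{eq:SE}\\
$R^t,\ u^t,\ U^t$ & residuals, messages and output & \eqref{eq:res}, \eqref{eq:update}\\
$\tilde R^t,\ \tilde u^t,\ \tilde U^t$ & their simplified versions & \eqref{eq:sres}, \eqref{eq:supdate}\\
$\Gc,\ \Tb,\ \pi$ & dependency graph, its tree, and the map between them & Section 3.1\\
$\mu,\ w(\mu)$ & multiset of terms and its weight & Section 3.1\\ \hline
\end{tabular}
\end{center}

\section{Analysis of the Dynamics}

\subsection{Proof of Lemma~\ref{lem:count}}

Since $\mu$ is even, we can pair its members so that paired terms have the same entry. Fix such a pairing and call the pairs {\em links}. There are $\ell=|\mu|/2$ links. Each has one entry and two components, which may coincide. Declare two links adjacent if a term of one shares a cell with a term of the other. Call the connected sets of links under this relation {\em classes}.

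\paragraph{One class:}
Consider a class with $\ell'$ links, $d'$ coordinates and $k'$ components. Define two matrices over $\mathbb F_2$. The column of $A\in\mathbb F_2^{d'\times\ell'}$ indexed by a link is the indicator vector of its entry. The row of $B\in\mathbb F_2^{\ell'\times k'}$ indexed by a link is the sum of the indicator vectors of its two components.

The element $(AB)_{aj}$ counts, modulo two, the members of the class that are adjacent to the cell $(a,j)$. All the members of $\mu$ adjacent to a given cell lie in one class, and their number is even. Hence
\[
AB=0,\qquad\text{and so}\qquad\rank A+\rank B\le\ell' .
\]
Adjacent links share a component. Thus $B$ is the incidence matrix of a connected multigraph on $k'$ vertices, and $\rank B=k'-1$.

Adjacent links also share a coordinate. We can therefore choose entries $e_1,\dots,e_r$ of the class that cover its $d'$ coordinates, such that each entry after the first meets the union of the earlier ones and adds a new coordinate. Their indicator vectors are linearly independent, and $d'\le1+(p-1)r$. Consequently $r\le\rank A\le\ell'-k'+1$, which gives
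\begin{equation}\label{eq:class}
d'+(p-1)k'\le p+(p-1)\ell' .
\end{equation}

\paragraph{Equality in one class:}
Suppose~\eqref{eq:class} is an equality. Then $r=\rank A$, and each of $e_2,\dots,e_r$ meets the union of the earlier entries in exactly one coordinate. Add $q\ge2$ of these indicator vectors in increasing order of index. Each addition enlarges the support by at least $p-2$. The sum therefore has support of size at least
\[
p+(q-1)(p-2)>p .
\]
This is where we use $p\ge3$. Every column of $A$ lies in the span of these vectors and has support of size $p$. Hence every entry of the class is one of $e_1,\dots,e_r$. Since their indicator vectors are independent, $AB=0$ now shows that every term occurs an even number of times in the class.

\paragraph{Combining the classes:}
Different classes share no cell. Since $\Gc[\mu]$ is connected, we can order the classes so that each one after the first shares an entry, and hence $p$ coordinates, with an earlier class. By~\eqref{eq:class}, such a class adds at most $(p-1)\ell'$ to $w(\mu)$. This proves $w(\mu)\le p+(p-1)\ell$.

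Suppose equality holds. Then it holds in every class, so all multiplicities are even and $\mu$ has at most $\ell$ distinct terms. Order these terms so that each one after the first shares a neighbor with an earlier one. The first contributes $p+(p-1)$ to $w(\mu)$. A later term with an old cell brings at most $p-1$ new coordinates and no new component. A later term with an old entry brings at most one new component and no new coordinate. Either way it contributes at most $p-1$.

Equality therefore forces every later term to bring $p-1$ new coordinates or one new component. In both cases exactly one of its neighbors is old. So $\Gc[\mu]$ is a tree. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:transfer}}

\paragraph{Part (a):}
We use induction on $t$. A single random variable is odd at its vertex. Let $y$ be a term, and take one polynomial odd at each of $p$ of its $p+1$ neighbors. The symbol $\theta_y$ changes the parity at all the neighbors of $y$ and joins them in $\Tb[\mu]$. Hence the product of $\theta_y$ with these $p$ polynomials is odd at the remaining neighbor.

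Apply this first with the entry as the remaining neighbor. It shows that every summand of $T_f$, of $R^t_{f\to j}$ and of $\tilde R^t_{f\to j}$ is odd at $f$. Apply it next with the cell $(a,j)$ as the remaining neighbor. It shows that every summand of~\eqref{eq:update} and~\eqref{eq:supdate} is odd at $(a,j)$.

Degrees remain bounded for fixed $t$. Coefficients remain bounded under products, because a monomial of bounded degree has boundedly many factorizations. They remain bounded under the sums over $i$ and $f$, because a monomial can come from a given summand only if it contains the symbol of that summand. The statement about products follows since parities add.

\paragraph{Part (b):}
There are $O(1)$ monomials with $\mu=\emptyset$, and they satisfy $\E M=\E M^\pi$. Consider a monomial with $\mu\ne\emptyset$ for which $\E M$ or $\E M^\pi$ is nonzero. All the variables are symmetric, so in either case $M^\pi$ has even degree at every cell and every entry of $\Gc$. Summing the parity condition over the preimages of each such vertex shows that the multiset $\pi\mu$ is even. The graph $\Gc[\pi\mu]$ is connected and contains the root.

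Up to relabelings that fix the root, there are $O(1)$ possibilities for $\pi\mu$. A root cell fixes one coordinate and one component, and a root entry fixes $p$ coordinates. In both cases each possibility has $O(d^{w(\pi\mu)-p})$ relabelings. By Lemma~\ref{lem:count}, this is $O(k^{|\mu|/2})$, and it is $O(k^{|\mu|/2}/d)$ unless $\Gc[\pi\mu]$ is a tree.

Given $\pi\mu$, there are $O(1)$ choices of $\mu$, because its members are walks of bounded length in the bounded graph $\Gc[\pi\mu]$. There are then $O(1)$ choices of $M$, and all coefficients and moments are bounded. So the whole sum is $O(1)$, and the monomials for which $\Gc[\pi\mu]$ is not a tree contribute $O(1/d)$.

If $\Gc[\pi\mu]$ is a tree, then $\pi$ is injective on $\Tb[\mu]$. Indeed, it maps the path between two distinct vertices to a non-backtracking walk in a tree, which has distinct endpoints. Finally, $\E M=\E M^\pi$ whenever $\pi$ is injective on $\Tb[\mu]$. \hfill$\Box$

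\subsection{Proof of Lemma~\ref{lem:tree}}

We use induction on $t$, the case $t=0$ being trivial. A message from a cell depends only on the variables at that cell and its descendants. Hence the messages entering a term from different cells are independent. Their joint law with the signal variable is the same at every cell other than the root.

Let $\bar R^t_{f\to j}$ be given by~\eqref{eq:sres} with $u^t$ in place of $\tilde u^t$, so that
\[
R^t_{f\to j}=\bar R^t_{f\to j}+k^{-1/2}\prod_{b\in f}X_{bj}.
\]
The summands of $\bar R^t$ are independent and centered, and so are those of $\tilde R^t$. By the induction hypothesis,
\[
\E(\tilde R^t)^2\to\sigma^2+1-2m_t^p+m_t^p=\Delta_t,\qquad\E(\bar R^t-\tilde R^t)^2\to0 .
\]
Both residuals have bounded moments of every order. This follows by expanding an even power of the sum, since only products in which each summand that occurs is repeated have nonzero mean.

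Equation~\eqref{eq:SE} gives $(1-m_{t+1})\bigl(h+pm_t^{p-1}/(\beta\Delta_t)\bigr)=m_{t+1}$. Therefore $u^{t+1}-\tilde u^{t+1}$ equals $(1-m_{t+1})/\Delta_t$ times
\[
X_{aj}\Biggl(\frac1k\sum_f\prod_{b\in f\setminus a}X_{bj}u^t_{bj\to f}-\frac p\beta m_t^{p-1}\Biggr)
+\frac1{\sqrt k}\sum_f\Biggl(\bar R^t_{f\to j}\prod_{b\in f\setminus a}u^t_{bj\to f}-\tilde R^t_{f\to j}\prod_{b\in f\setminus a}\tilde u^t_{bj\to f}\Biggr).
\]
Each sum has $(p/\beta+o(1))k$ summands. On the tree they are i.i.d., have bounded moments, and are independent of $X_{aj}$. In the first sum their mean tends to $m_t^{p-1}$. In the second they are centered and their variance tends to zero. So the display tends to zero in $L^2$, and all its moments are bounded.

The summands in~\eqref{eq:supdate} are also i.i.d.\ and centered, with bounded moments, and they are independent of $(X_{aj},\Xi_{aj})$. Their variance tends to $\Delta_tm_t^{p-1}$. By the central limit theorem, the bracket in~\eqref{eq:supdate} converges, with all its moments, to a centered Gaussian of variance
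\[
h+\frac p\beta\cdot\frac{m_t^{p-1}}{\Delta_t}=\frac{m_{t+1}}{1-m_{t+1}} .
\]
This proves the claim for $\tilde u^{t+1}$, and hence for $u^{t+1}$. The formulas also show that both are centered. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:threshold}}

Let $H_\beta(m)$ be the function maximized in the definition of $h_c(\beta)$. It is continuous, $H_\beta(0)=0$, and $(1-m)H_\beta(m)\to1-1/\beta<0$ as $m\to1$. So the maximum is attained. At $\sigma=0$, equation~\eqref{eq:FP} reads $H_\beta(m)=h$. It has no solution exactly when $h>h_c(\beta)$. In that case $m_t\to1$, and~\eqref{eq:SE} gives
\[
\frac{1-m_{t+1}}{1-m_t}\to\beta<1 .
\]
The first two claims now follow from Theorem~\ref{thm:dynamics}.

Let $p=3$. For $0<m<1$ and $\beta<1$,
\[
H_\beta(m)<H_1(m)=\frac{m(1-m)}{1+m+m^2}\le\frac2{\sqrt3}-1,
\]
where the maximum of $H_1$ is attained at $m=(\sqrt3-1)/2$. Also, $H_\beta(m)>0$ implies $m<\beta$, because $1-m^3\le3(1-m)$. On this range $H_\beta(m)=m-3m^2/\beta+O(\beta^2)$, so $h_c(\beta)=\beta/12+O(\beta^2)$. \hfill$\Box$

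\section{Proof of Bayes Optimality}

In this section we prove Theorem~\ref{thm:bayes}, writing $s=\sigma^2$. We use the identity of \citet{GSV05}. If a random vector $V$ has finite second moment, and $G$ is a standard Gaussian vector independent of $(V,O)$, then
\begin{equation}\label{eq:immse}
\frac{d}{d\lambda}I\bigl(V;\sqrt\lambda V+G\mid O\bigr)=\frac12\,\E\bigl\|V-\E[V\mid\sqrt\lambda V+G,O]\bigr\|^2 .
\end{equation}

\subsection{Error bounds from the algorithm}

Let $Y^\circ$ consist of the elements of $Y$ with distinct indices. Let $\MMSE^T\le1$ be the Bayes error for one entry $T_e$ given $(Y^\circ,Z)$. We claim that, for all $s,h>0$,
\begin{equation}\label{eq:upper}
\limsup_d\MMSE\le1-m_*,\qquad
\limsup_d\MMSE^T\le\frac{s(1-m_*^p)}{s+1-m_*^p}.
\end{equation}
The first bound is immediate from Theorem~\ref{thm:dynamics}. For the second, put $\hat T_e=k^{-1/2}\sum_j\prod_{b\in e}u^t_{bj\to e}$, and estimate $T_e$ by
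\[
\frac s{\Delta_t}\hat T_e+\frac{1-m_t^p}{\Delta_t}Y_e .
\]
Root the tree at $e$. The error of this estimate is odd at the root, so Lemma~\ref{lem:transfer} lets us compute its second moment on the tree. There $W_e$ is independent of $\hat T_e-T_e$, and $\E(\hat T_e-T_e)^2\to1-m_t^p$ by Lemma~\ref{lem:tree}. The mean squared error thus tends to $s(1-m_t^p)/\Delta_t$. Letting $t\to\infty$ proves~\eqref{eq:upper}.

\subsection{The area argument}

Define $F_d(s,h):=\frac2NI(X;Y,Z)$ and
\begin{gather*}
\Psi(s,h,m):=\log\Bigl(1+\frac{1-m^p}s\Bigr)+\beta\bigl[(1+h)(1-m)-1-\log(1-m)\bigr],\\
\phi(s,h):=\min_{0\le m<1}\Psi(s,h,m).
\end{gather*}
The bracket has minimum $\log(1+h)$, attained at $1-m=1/(1+h)$. Hence
\begin{equation}\label{eq:ends}
0\le\phi(s,h)-\beta\log(1+h)\le\log\Bigl(1+\frac p{s(1+h)}\Bigr).
\end{equation}
We have $\partial_m\Psi=\beta g(m)$, where
\[
g(m):=\frac m{1-m}-h-\frac p\beta\cdot\frac{m^{p-1}}{s+1-m^p},\qquad g(0)<0,\qquad g(1-)=+\infty .
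\]
So whenever~\eqref{eq:FP} has a unique solution, that solution is the unique minimizer of $\Psi$. At such parameters the envelope theorem gives
\begin{equation}\label{eq:envelope}
\partial_h\phi=\beta(1-m_*),\qquad-\partial_s\phi=\frac1{s^2}\cdot\frac{s(1-m_*^p)}{s+1-m_*^p}.
\end{equation}

\paragraph{Upper bound:}
The tensor $T$ has $O(d^{p-1})$ elements with a repeated index, and each has bounded variance. Their noisy observations add $O(d^{p-1})=o(N)$ to the mutual information. Since $I(X;Z)=\frac{kd}2\log(1+h)$, identity~\eqref{eq:immse} gives
\[
F_d(s,h)=\beta\log(1+h)+\int_s^\infty\MMSE^T(s',h)\,\frac{ds'}{s'^2}+o(1).
\]
The integrand is at most $1/s'^2$. By the reverse Fatou lemma and \eqref{eq:upper}--\eqref{eq:envelope},
\begin{equation}\label{eq:Fup}
\limsup_dF_d(s,h)\le\phi(s,h).
\end{equation}

\paragraph{Lower bound:}
By~\eqref{eq:immse}, $\partial_hF_d=\frac{kd}N\MMSE$. Take $h\le h'<h''$, and note that $F_d(s,h'')\ge\frac{kd}N\log(1+h'')$. Integrating from $h'$ to $h''$ and using~\eqref{eq:upper} and~\eqref{eq:envelope}, we get
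\[
\liminf_dF_d(s,h')\ge\beta\log(1+h'')-\phi(s,h'')+\phi(s,h').
\]
Let $h''\to\infty$. By~\eqref{eq:ends}, $\liminf_dF_d(s,h')\ge\phi(s,h')$ for every $h'\ge h$.

The Bayes error is nonincreasing in $h$. Together with~\eqref{eq:Fup}, this shows that for $h'>h$,
\[
\beta\liminf_d\MMSE(s,h)\ \ge\ \liminf_d\frac{F_d(s,h')-F_d(s,h)}{h'-h}\ \ge\ \frac{\phi(s,h')-\phi(s,h)}{h'-h}.
\]
As $h'\downarrow h$, the right side tends to $\beta(1-m_*)$. With~\eqref{eq:upper}, this proves $\MMSE\to1-m_*$.

\subsection{Uniqueness of the fixed point}

Each of the conditions (i)--(iii) is preserved when $\sigma$ or $h$ increases. It suffices to show that each one implies $g'(m)>0$ at every zero of $g$, since $g$ then has only one zero.

For (iii), we have $g'\ge1-\frac p\beta\bigl(\frac{p-1}s+\frac p{s^2}\bigr)$ everywhere, and this is positive for large $s$.

For (i) and (ii), note that $\frac m{1-m}-h>0$ at a zero of $g$. Since $s>0$, at such a zero
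\begin{equation}\label{eq:gprime}
g'(m)>\frac1{(1-m)^2}-\Bigl(\frac m{1-m}-h\Bigr)\Bigl(\frac{p-1}m+\frac{pm^{p-1}}{1-m^p}\Bigr).
\end{equation}
For $p=3$, the right side equals
\[
\frac{h(2+m^3)-m(1-m^2)}{m(1-m^3)} .
\]
This is positive for $h\ge1/5$, because $m(1-m^2)\le2/(3\sqrt3)<2/5$. For general $p$, use $pm^{p-1}/(1-m^p)\le1/(1-m)$. The right side of~\eqref{eq:gprime} is then at least
\[
\frac{h\bigl(1+(p-2)(1-m)\bigr)-(p-2)m}{m(1-m)},
\]
which is positive for $h\ge p-2$. \hfill$\Box$

\section{Proof of Optimality among Polynomials}\label{app:lowdeg}

\subsection{Proof of Lemma~\ref{lem:lowpart}}

Root the tree at $(1,1)$. By Lemmas~\ref{lem:transfer} and~\ref{lem:tree}, applied to the square of the difference of the two outputs,
\[
\bigl\|U^t_{11}-(\tilde U^t)^\pi\bigr\|_{L^2}\to0 .
\]
So it is enough to expand $\tilde U^t$. Write each sum over $f\ni a$ as $1/(p-1)!$ times a sum over ordered lists of the other $p-1$ coordinates.

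At each use of~\eqref{eq:supdate}, choose the variable $X$, the variable $\Xi$, or the sum over $f$. At each use of~\eqref{eq:sres}, choose the variable $W$, the product of signal variables, or the product of messages. A {\em shape} $\alpha$ is a complete record of these choices, without the values of the summation indices. Shapes that reach $\tilde u^0=0$ are discarded. This gives a finite expansion
\[
\tilde U^t=\sum_\alpha c_{\alpha,t}\,Q_\alpha .
\]
Here $Q_\alpha$ is the sum, over all values of the indices, of the product of the chosen variables and the symbols $\theta_y$. It is odd at the root, and it depends on neither $t$ nor $\sigma$. The number $c_{\alpha,t}$ is a product of factors of the forms
\begin{equation}\label{eq:factors}
m_\tau,\qquad(1-m_\tau)\sqrt h,\qquad\frac{1-m_\tau}{(p-1)!\,\Delta_{\tau-1}},\qquad\sigma,\qquad-1,
\end{equation}
where $t-\tau$ is the level of the recursion at which the choice is made.

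Each monomial of $Q_\alpha$ is a product of the same number $n(\alpha)$ of variables, and these lie at distinct vertices of $\Tb$. Let $P_\alpha$ be obtained from $Q_\alpha^\pi$ by keeping only the monomials for which $\pi$ is injective on $\Tb[\mu]$. Lemma~\ref{lem:transfer}(b), applied to the squares of the kept part and of the discarded part, gives
\[
\E P_\alpha^2=O(1),\qquad\E(Q_\alpha^\pi-P_\alpha)^2=O(1/d).
\]
The polynomial $P_\alpha$ is invariant. It is also multilinear and homogeneous of degree $n(\alpha)$ in independent centered variables, so it is orthogonal to every polynomial of smaller degree. Hence, in $L^2$,
\[
\Proj_{\le L}U^t_{11}=\sum_{\alpha:\ n(\alpha)\le L}c_{\alpha,t}\,P_\alpha+o(1).
\]

Each level of the recursion adds at least one variable. So a shape with $n(\alpha)\le L$ uses at most $L$ levels, and the set of these shapes is the same for all $t>L$. For such a shape, every index $\tau$ in~\eqref{eq:factors} tends to infinity with $t$. Thus $c_{\alpha,t}\to c_\alpha(m_*,\sigma)$, where $c_\alpha(m,\sigma)$ is the same product with $m_\tau$ replaced by $m$ and $\Delta_{\tau-1}$ replaced by $\sigma^2+1-m^p$. This function is real analytic on $(0,1)\times(0,\infty)$. \hfill$\Box$

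\subsection{Proof of Theorem~\ref{thm:lowdeg}}

Fix $p,\beta,h$, a degree $D\ge1$, and a noise level $\sigma_0>0$. Pass to a subsequence of dimensions along which $\MMSE_{\le D}(\sigma_0)$ tends to its limit inferior. We will pass to further subsequences, and all limits in $d$ below are taken along them.

\paragraph{Reduction to a fixed dimension:}
Let $\Uc$ be the space of invariant polynomials in $(X,\Xi,W)$ of degree at most $L=pD$. Its dimension is the number of orbits of monomials, which is a constant $n$ for large $d$. For each $d$, choose an orthonormal basis and use it to identify $\Uc$ with $\R^n$. This identification does not involve $\sigma$.

Let $\Vc_d(\sigma)\subset\Uc$ be the space of invariant polynomials of degree at most $D$ in $(Y,Z)$, and let $\Pi_d(\sigma)$ be the orthogonal projection onto it. All cells have the same optimal error. Averaging an estimator of $X_{11}$ over the permutations that fix the first coordinate and the first component does not increase its error. Therefore
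\begin{equation}\label{eq:proj}
\MMSE_{\le D}(\sigma)=1-\|\Pi_d(\sigma)X_{11}\|_{L^2}^2 .
\end{equation}

\paragraph{The limiting projection is rational:}
For $\sigma>0$, the distinct elements of $(Y,Z)$ have a joint density. So the orbit sums of monomials in $(Y,Z)$ form a basis of $\Vc_d(\sigma)$. Let $E_d(\sigma)$ be the matrix whose columns are their coordinates in $\R^n$. Its elements are polynomials in $\sigma$ of degree at most $D$. On $\Uc$ we thus have
\[
\Pi_d(\sigma)=E_d(E_d^\top E_d)^{-1}E_d^\top=\frac{\Lambda_d(\sigma)}{\lambda_d(\sigma)},
\]
where $\lambda_d$ is a scalar polynomial without positive zeros, and $\Lambda_d$ is a matrix polynomial. Both have degree at most $2nD$.

Normalize them so that $\max_{[1,2]}|\lambda_d|=1$. A projection has norm at most one, so $\|\Lambda_d\|\le1$ on $[1,2]$. Along a subsequence, the coefficients therefore converge to those of polynomials $\lambda\not\equiv0$ and $\Lambda$. Call $\sigma>0$ {\em regular} if $\lambda(\sigma)\ne0$. All but finitely many values are regular, and at these values $\Pi_d(\sigma)\to\Lambda(\sigma)/\lambda(\sigma)$.

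Along a further subsequence, the coordinate vectors of $X_{11}$ and of the polynomials $P_\alpha$ from Lemma~\ref{lem:lowpart} converge in $\R^n$. Define the real analytic function
\[
v(m,\sigma):=\lim_d\Bigl(X_{11}-\sum_\alpha c_\alpha(m,\sigma)P_\alpha\Bigr)\in\R^n .
\]
Since $U^t_{11}$ is invariant, its projection onto $\Uc$ is $\Proj_{\le L}U^t_{11}$. For every regular $\sigma$, Lemma~\ref{lem:lowpart} therefore gives
\begin{equation}\label{eq:defect}
\lim_{t\to\infty}\limsup_d\bigl\|\Pi_d(\sigma)(X_{11}-U^t_{11})\bigr\|_{L^2}
=\frac{\|\Lambda(\sigma)\,v(m_*(\sigma),\sigma)\|}{|\lambda(\sigma)|}.
\end{equation}

\paragraph{Large noise:}
The output $U^t_{11}$ and the elements of $\Vc_d(\sigma)$ are functions of $(Y,Z)$. Hence
\[
\bigl\|\Pi_d(\sigma)(X_{11}-U^t_{11})\bigr\|_{L^2}^2
\le\E\bigl(\E[X_{11}\mid Y,Z]-U^t_{11}\bigr)^2
=\E(X_{11}-U^t_{11})^2-\MMSE .
\]
For large $\sigma$, Theorems~\ref{thm:dynamics} and~\ref{thm:bayes}(iii) show that the right side tends to $m_*-m_t$ as $d\to\infty$. By~\eqref{eq:defect},
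\begin{equation}\label{eq:identity}
\Lambda(\sigma)\,v(m_*(\sigma),\sigma)=0
\end{equation}
for all sufficiently large $\sigma$.

\paragraph{Continuation:}
Every solution of~\eqref{eq:FP} lies in $(m_1,1)$, where $m_1=h/(1+h)$. On this interval, \eqref{eq:FP} is equivalent to $\sigma^2=\Gamma(m)$, where
\[
\Gamma(m):=\frac p\beta\cdot\frac{m^{p-1}(1-m)}{(1+h)m-h}-1+m^p .
\]
This rational function tends to $+\infty$ as $m\downarrow m_1$, and it is strictly decreasing just to the right of $m_1$. The number $m_*(\sigma)$ is the first point at which $\Gamma$ equals $\sigma^2$.

Fix any $\sigma>0$. Then $\Gamma\ge\sigma^2$ on $(m_1,m_*(\sigma)]$. Hence the function
\[
m\longmapsto\Lambda\bigl(\sqrt{\Gamma(m)}\bigr)\,v\bigl(m,\sqrt{\Gamma(m)}\bigr)
\]
is real analytic on an open interval containing $(m_1,m_*(\sigma)]$. For $m$ close to $m_1$, the number $\sqrt{\Gamma(m)}$ is large and $m=m_*(\sqrt{\Gamma(m)})$. So the function vanishes for these $m$, by~\eqref{eq:identity}. It must then vanish on the whole interval. Its value at $m=m_*(\sigma)$ shows that~\eqref{eq:identity} holds for every $\sigma>0$.

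\paragraph{Conclusion:}
The right side of~\eqref{eq:defect} is thus zero at every regular $\sigma$. Since $\E(U^t_{11})^2\to m_t$, the triangle inequality gives
\[
\limsup_d\|\Pi_d(\sigma)X_{11}\|_{L^2}\le\sqrt{m_*(\sigma)} .
\]
By~\eqref{eq:proj}, $\liminf_d\MMSE_{\le D}(\sigma)\ge1-m_*(\sigma)$ at every regular $\sigma$.

The error $\MMSE_{\le D}$ is nondecreasing in $\sigma$. Indeed, given an estimator for a larger noise level, we can add independent noise to $Y$ and average the estimator over that noise. This increases neither the degree nor the error. Letting $\sigma\uparrow\sigma_0$ through regular values proves the first claim of the theorem at $\sigma_0$.

If $\sigma^2$ is not one of the finitely many critical values of $\Gamma$, then $\Gamma$ crosses this level transversally at $m_*(\sigma)$, and $m_*$ is continuous at $\sigma$. At a point of continuity the lower bound is $1-m_*(\sigma)$. The matching upper bound follows from Theorem~\ref{thm:dynamics}, because $U^t$ has degree at most $(2p-1)^t$ and $m_t\to m_*$. \hfill$\Box$

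\end{document}
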